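# COUNTY AUTONOMY IN AUDITS OF CLOSE ELECTIONS: A SHARP FACTOR OF TWO

Claude

*Autonomous unpublished manuscript*

Stark (2008) showed that the $C$ counties in a contest can audit it without exchanging data, but his method tends to multiply the sample size by $C$. This paper determines how far that factor can be reduced. Draws are independent and reveal only a relative error, and a full count is treated as infinitely expensive. Workload is the expected number of draws under a forecast of the errors in each county. The risk limit must hold whether or not the forecast is right. In this model, a simple audit in which each county stops on its own data needs at most $2+2\mu/(3-3\mu)$ times the workload of the best centrally coordinated audit, where $\mu$ is the margin divided by the total error bound. That holds for every number of counties, forecast and risk limit. A matching lower bound shows that the worst-case ratio tends to exactly 2 as $\mu\to0$, even if counties share random numbers. Escalation is essential: if counties with capped samples are to confirm a correct outcome with probability tending to one, despite errors worth a fixed fraction of a small margin, the caps can have to total $C^{1-o(1)}/\mu$ draws.

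**1. Introduction.** Many contests are statewide, but ballots are stored and counted by counties. An audit that pools the county samples must keep every county ready to count more until the state as a whole can stop. It would be more convenient for each county to finish on its own. How much extra counting does that require?

Stark (2008, Section 4.2.2) gives one answer. Each county is assigned a share of the margin and tests, at the full significance level $\alpha$, whether its error reaches that share. He observes that this can take about $C$ times as large a sample as an unstratified audit, and he lists stratification among the parts of his method most in need of improvement. Lindeman et al. (2018) also divide the tolerable error between strata in advance and test each stratum separately.

Later methods are far more efficient [Higgins, Rivest and Stark (2011), Ottoboni et al. (2018) and Spertus, Sridhar and Stark (2024)], but they use the data from all strata to decide when to stop. The negative-exponential design of Aslam, Popa and Rivest (2008) needs no communication. It is built to find one corrupted precinct, however, and does not say when an audit that has found errors may stop. For the different problem of estimating many means simultaneously, Shah and Cameron (2026) show that local stopping can cost a factor logarithmic in the number of sites. I know of no published bound on the cost of county autonomy that is free of $C$ and allows for errors in the sample.

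This paper proves three results, in the model of Section 2.

1. For every forecast of the errors, there is an autonomous audit whose workload under that forecast is at most $2+2\mu/(3-3\mu)$ times that of *any* audit with the same risk limit (Claim 3). The competitor may pool all the data and choose adaptively where to sample. The bound is not asymptotic.
2. The constant 2 cannot be lowered (Claims 4 and 5). The extremal contests have a small margin, many counties and small errors.
3. For capped county samples, Stark's factor $C$ cannot be improved by any power of $C$ if the audit is to have power tending to one against a fixed level of background error. Claim 6 gives the trade-off between power and the exponent of $C$, for equal counties and all-or-nothing errors.

The construction rests on a local test whose chance of never stopping is exactly linear in the county's excess error. Repeating that test a Poisson number of times makes the chance of signing off exponential in the excess error. The chances then multiply across counties, and shifting error between counties cannot raise the risk above $\alpha$. Making the exponents add is the idea behind the design of Aslam, Popa and Rivest. The local test is a relative of the randomized and exchangeable Markov inequalities of Ramdas and Manole (2023), and its analysis uses classical results on random walks.

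**2. Assumptions and notation.** As in Stark (2008), error in precinct $p$ overstates the margin $M$ by at most $e_p$, where $0\le e_p\le u_p$ and $u_p$ is known. The audit tests the null hypothesis $\sum_p e_p\ge M$.

Let $U_c$ be the sum of $u_p$ over county $c$, and let $U=\sum_c U_c$. A *draw* in county $c$ selects precinct $p$ with probability $u_p/U_c$, with replacement, and reveals its *taint* $Z=e_p/u_p$.

TABLE 1. *Notation*

| Symbol | Meaning |
|---|---|
| $w_c=U_c/U$ | weight of county $c$, for $c=1,\dots,C$ |
| $\mu=M/U$ | relative margin, $0<\mu<1$ |
| $L=\log(1/\alpha)$ | $\alpha\in(0,1)$ is the risk limit |
| $Q_c$, $m_c$ | true distribution of the taint in county $c$, and its mean |
| $P_c$, $\theta_c$, $v_c$ | forecast distribution of the taint, its mean and its variance |
| $D(P\Vert Q)$ | Kullback–Leibler divergence |

The null hypothesis becomes

$$\sum_c w_c m_c\ge\mu. \tag{1}$$

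We make these assumptions:

1. The audit sees independent taints with distribution $Q_c$ from county $c$. It may also use a random *seed*, independent of the taints and known to all counties.
2. The audit *has level $\alpha$*: for all distributions $Q_1,\dots,Q_C$ on $[0,1]$ that satisfy (1), the chance that it stops and confirms the outcome is at most $\alpha$.
3. An audit that does not confirm is charged infinitely many draws. This represents a full count of counties that are large compared with their samples.
4. The forecast has $\theta_c<1$ for all $c$ and $\sum_c w_c\theta_c<\mu$.

The *workload* is the expected total number of draws when $Q_c=P_c$ for all $c$. The forecast may be used to design the audit, but it plays no part in assumption 2.

An audit is *autonomous* if each county decides when to stop, or *sign off*, using only the seed and its own taints, and the outcome is confirmed once all counties have signed off. Let $W_{\rm aut}$ be the infimum of the workload over autonomous level-$\alpha$ audits. Let $W_{\rm cen}$ be the infimum over all level-$\alpha$ audits.

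The risk and workload guarantees in Claim 2 below hold for actual finite counties. The lower bounds, and therefore the comparisons with $W_{\rm cen}$, concern the model just described. They do not cover audits that profit from exhausting a small county.

**3. Testing within a county.** Fix a *tolerance* $s\in[0,1)$. A *run* proceeds as follows. Pick $V$ uniformly from $[0,1-s]$. Draw taints $Z_1,Z_2,\dots$ and stop at

$$\tau=\min\Big\{n\ge1:\ \sum_{i=1}^n (Z_i-s)\le V\Big\}. \tag{2}$$

EXAMPLE 1. Let $s=0.01$ and $V=0.05$. If the first precinct has no error, the run ends at once. If it has taint $0.2$, the sum in (2) starts at $0.19$. It then takes 14 error-free draws to end the run.

CLAIM 1. *Suppose the taints have mean $m$ and variance $v$, and let $\bar Z_n$ be the average of the first $n$. Then for $n\ge 1$,*

$$\mathbb P\{\tau>n\}=\frac{\mathbb E(\bar Z_n-s)_+}{1-s},\qquad\text{and hence}\qquad \mathbb P\{\tau=\infty\}=\frac{(m-s)_+}{1-s}. \tag{3}$$

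*If $m<s$, then*

$$(1-s)\,\mathbb E\tau\le 1-s+\frac{v}{2(s-m)}. \tag{4}$$

See Appendix A.1 for the proof. The chance that a run never ends depends on the distribution only through its mean. A given total error is equally hard to hide in a few large discrepancies or in many small ones.

**4. Combining the counties.**

4.1. *The audit.*

1. Before sampling, the state announces tolerances $s_c\in[0,1)$ with $\bar s\equiv\sum_c w_cs_c<\mu$, and the number $\lambda=L/(\mu-\bar s)$.
2. Independently of the other counties, county $c$ picks a Poisson number with mean $\lambda w_c(1-s_c)$.
3. The county performs that many independent runs with tolerance $s_c$. It signs off when all of them have ended.

CLAIM 2. *The chance that this audit confirms the outcome is exactly*

$$\exp\Big\{-\lambda\sum_c w_c(m_c-s_c)_+\Big\}, \tag{5}$$

*so the audit has level $\alpha$. If $s_c>\theta_c$ for all $c$, its workload is at most*

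$$\frac{L}{\mu-\bar s}\sum_c w_c\Big(1-s_c+\frac{v_c}{2(s_c-\theta_c)}\Big). \tag{6}$$

The proof is in Appendix A.2. In practice, a county that has tallied every precinct knows $m_c$. It can sign off if $m_c\le s_c$ and call for a statewide count otherwise. That does not increase (5).

The tolerances can be set from two moments. Let $\delta=\mu-\sum_c w_c\theta_c$ and $v=\sum_c w_cv_c$. Take $s_c=\theta_c+d$ with $d=\sqrt{v/2}\,\big(\sqrt{\delta+v/2}-\sqrt{v/2}\big)$. Provided $v>0$ and these tolerances are below 1, (6) is at most

$$\frac{L\,(1+v/(2d))}{\delta-d}=\frac{L}{\big(\sqrt{\delta+v/2}-\sqrt{v/2}\big)^2}. \tag{7}$$

The number of counties does not appear.

4.2. *Comparison with coordinated audits.* To compete with every other audit, we use the whole forecast. For $x<1$, define

$$K_c(x)=\max_{0\le\beta\le1}\ \mathbb E_{P_c}\log\frac{1-\beta Z}{1-\beta x}. \tag{8}$$

This is the dual form of the smallest divergence from $P_c$ to a distribution with mean at least $x$ [Honda and Takemura (2010)]. There are unique numbers $h>0$ and $x_c\in(\theta_c,1)$ such that

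$$K_c(x_c)=h\ \text{ for all }c,\qquad \sum_c w_cx_c=\mu. \tag{9}$$

Let $\beta_c$ attain the maximum in $K_c(x_c)$, and set

$$T_c=1/\beta_c-x_c,\qquad s_c=x_c-hT_c. \tag{10}$$

CLAIM 3. *Every level-$\alpha$ audit has workload at least $L/h$. The audit of Section 4.1 with tolerances (10) has workload at most $\big(2+\frac{2\mu}{3(1-\mu)}\big)L/h$. In particular,*

$$W_{\rm aut}\le\Big(2+\frac{2\mu}{3(1-\mu)}\Big)W_{\rm cen}. \tag{11}$$

Appendix A.3 proves this claim and the assertion (9).

**5. Lower bounds.**

5.1. *The factor of two is necessary.* Informally, a county has two threats to guard against. Ordinary errors might be slightly more common than forecast, or the county might be one of a few with gross error. When there are many counties, the draws a county makes before it finds an error protect against the second threat. The draws it makes afterward protect against the first. A coordinated audit can use every draw for both purposes.

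To make this precise, fix $z\in(0,1)$ and $r>1$, and let $\kappa=r(r-1-\log r)$. In every county, let the forecast taint be $z$ with probability $\pi$ and $0$ otherwise. Let the relative margin be

$$\mu=\pi(rz+\kappa). \tag{12}$$

CLAIM 4. *Fix $\alpha$, $z$ and $r$. As $\pi\to0$ and $\max_c w_c\to0$,*

$$W_{\rm aut}\ge(1-o(1))\frac{L}{\pi\kappa}. \tag{13}$$

*If also $rz+\log(1-z)>0$, then*

$$\liminf\frac{W_{\rm aut}}{W_{\rm cen}}\ge1+\frac{rz+\log(1-z)}{\kappa}. \tag{14}$$

The proof is in Appendix A.4.

EXAMPLE 2. When single ballots are audited with $u_p=2$, a one-vote overstatement has taint $z=1/2$. With $r=1.7$, the right side of (14) exceeds $1.54$.

Smaller taints give more. Take $r=1+z$. Then $\kappa$ and $rz+\log(1-z)$ both equal $z^2/2+O(z^3)$, so the right side of (14) tends to 2 as $z\to0$. Since $\mu\to0$ with $\pi$, Claims 3 and 4 together prove the main result.

CLAIM 5. *Fix $\alpha$ and $\mu_0\in(0,1)$. Let $\rho(\mu_0)$ be the supremum of $W_{\rm aut}/W_{\rm cen}$ over all numbers of counties, weights, forecasts and margins $\mu\le\mu_0$. Then*

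$$2\le\rho(\mu_0)\le2+\frac{2\mu_0}{3(1-\mu_0)}.$$

The same contests show that formula (7) is sharp. Take $r=1+az$ with $a>0$ fixed. Pass to the limit in Claim 4 and then let $z\to0$. We have $v\sim\pi z^2$ and $\delta\sim\pi z^2(a+a^2/2)$. The denominator on the right of (7) is therefore asymptotic to $\pi z^2a^2/2\sim\pi\kappa$, which matches (13). In this limit the audit of Section 4.1 is optimal among autonomous audits, including the constant, for every ratio $\delta/v\in(0,\infty)$.

5.2. *Capped samples.* Most runs are short, but a run has no maximum length. Suppose instead that county $c$ may make at most $N_c$ draws, with $N_c$ fixed in advance. Using its sample and the seed, it must then sign off or demand a full count. Call this a *capped audit*. Its *power* is the chance, under the forecast, that every county signs off.

CLAIM 6. *Fix $\alpha$, a number $\eta\in(0,1)$ and an integer $j\ge1$. Let $w_c=1/C$, and let the forecast taint in every county be $1$ with probability $\eta\mu$ and $0$ otherwise. Let $C\to\infty$ and $\mu\to0$.*

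*(a) Every capped level-$\alpha$ audit with $\mu\sum_cN_c=o(C^{1-1/(j+1)})$ has power at most $\alpha^{\eta^j}+o(1)$.*

*(b) If $\mu C^{1/j}\to0$, some capped level-$\alpha$ audit with $\mu\sum_cN_c=O(C^{1-1/j})$ has power $\alpha^{\eta^j}+o(1)$.*

The proof is in Appendix A.5. For small enough margins, then, the best power rises in steps. It is $\alpha^\eta$ until the total of the caps reaches order $C^{1/2}/\mu$, then $\alpha^{\eta^2}$ until order $C^{2/3}/\mu$, and so on.

By (a), power tending to one requires $\sum_cN_c\ge C^{1-o(1)}/\mu$. A pooled sample of fixed size $n$ achieves it as soon as $n\mu\to\infty$. For capped audits, the loss Stark observed is nearly unavoidable.

**6. Example.** Consider the 2006 U.S. Senate contest in Minnesota, using the figures in Stark (2008). There were 87 counties, 2,217,818 voters, 1,278,849 votes for the winner and a margin of 443,196. Assume that the reported ballot counts bound the true ones, and take $u_p$ to be the ballots plus the winner's votes in precinct $p$. Then $U=3{,}496{,}667$ and $\mu=0.1267$. No audited precinct had a taint above $0.007$.

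Take $\alpha=0.05$ and $s_c=0.01$. If no taint in the state exceeds $0.01$, every run ends at its first draw, and the expected number of draws is $0.99\lambda=25.4$. Table 2 compares this with the lower bound of Claim 3, for a hypothetical count with no errors.

TABLE 2. *Expected draws for an error-free count with the Minnesota margin, in the model of Section 2*

| Method | Draws |
|---|---|
| Any audit | at least 22.1 |
| Autonomous audit of Section 4.1 | 25.4 |
| Each county tests $m_c\ge\mu$ at level $\alpha$ | more than 1,900 |

**7. Discussion.**

7.1. *Wrong forecasts.* A wrong forecast never compromises the risk limit, but it can cause a needless full count. Formula (5) gives that chance exactly. It is zero if every county is within its tolerance.

One might want certain confirmation whenever every county has $m_c<\mu$. That requirement forces Stark's approach. Suppose county $c$ has $m_c>\mu$. Give the other counties means below $\mu$, but so close to $\mu$ that (1) holds. Those counties cannot see county $c$, so they must sign off with probability one. County $c$ may therefore sign off with probability at most $\alpha$. The savings in this paper come from keeping the average tolerance strictly below the margin.

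7.2. *Pooling after the counties stop.* The state might apply a further test to the pooled samples, with a full count if that test fails. This cannot beat Claim 4. A finite workload requires the further test to pass, almost surely, every collection of samples that is possible under the forecast. The proof of Claim 4 counts only such samples.

7.3. *Other kinds of audit.* Claims 1–3 use only that $Z\in[0,1]$. They apply to any assertion that a bounded nonnegative function of the ballots has mean greater than $1/2$ [Stark (2020)]. For ballot polling between two candidates, code votes for the reported winner as 0, votes for the loser as 1 and other ballots as $1/2$. Then $\mu=1/2$ and the factor in (11) is $8/3$. The exact value of $\rho(\mu_0)$ for fixed $\mu_0>0$ is not determined here.

**8. Conclusions.** Counties can audit a shared contest without exchanging data, at a cost that does not grow with their number. For close contests in large counties, with workload measured under the forecast, the worst-case cost is a factor of two. To attain it, counties must accept tolerances below the margin on average, and a county that finds errors must be prepared to keep counting.

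## APPENDIX

We use a standard change-of-measure inequality. Suppose that under $(P_c)$ a procedure stops after an expected $n_c<\infty$ draws from county $c$, and that every $D(P_c\Vert Q_c)$ is finite. Then

$$\mathbb P_Q\{\text{it stops}\}\ge\exp\Big\{-\sum_cn_cD(P_c\Vert Q_c)\Big\}. \tag{15}$$

Indeed, the left side is at least the $P$-expectation of the likelihood ratio of $Q$ to $P$ at the stopping time. Jensen's inequality and Wald's identity then give (15).

**A.1. Proof of Claim 1.** We need two facts about a random walk $S_n$ with $S_0=0$ and bounded, independent, identically distributed steps. First [Kac (1954) and Spitzer (1956)],

$$\mathbb E\max_{0\le k\le n}S_k=\sum_{k=1}^n\frac{\mathbb E(S_k)_+}{k}. \tag{16}$$

Second, if the steps have mean $-d<0$ and variance $v$, then $\mathbb E\sup_{k\ge0}S_k\le v/(2d)$ [Kingman (1962)].

Let $S_n=\sum_{i\le n}(Z_i-s)$, and define

$$I_n=\min_{1\le k\le n}S_k,\qquad G_n=\mathbb E\max_{0\le k\le n}(-S_k).$$

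Splitting off the first step gives $\mathbb EI_n=(m-s)-G_{n-1}$. Also $\mathbb E(-I_n)_+=G_n$. Applying (16) to $-S$,

$$\mathbb E(I_n)_+=(m-s)+G_n-G_{n-1}=\frac{\mathbb ES_n+\mathbb E(-S_n)_+}{n}=\frac{\mathbb E(S_n)_+}{n}.$$

Now $\tau>n$ exactly when $I_n>V$, and $I_n\le S_1\le1-s$. Hence $\mathbb P\{\tau>n\}=\mathbb E(I_n)_+/(1-s)$, which is the first part of (3). The second part follows from the law of large numbers and bounded convergence.

Summing over $n$ and using (16) again gives $(1-s)\mathbb E\tau=1-s+\mathbb E\sup_{k\ge0}S_k$. Kingman's inequality yields (4). ∎

**A.2. Proof of Claim 2.** Think of each run as having its own sequence of taints. By (3) and Poisson thinning, the number of endless runs in county $c$ is Poisson with mean $\lambda w_c(m_c-s_c)_+$. These numbers are independent, and the audit confirms exactly when all are zero. That proves (5).

Under (1), $\sum_cw_c(m_c-s_c)_+\ge\mu-\bar s$, so (5) is at most $e^{-L}=\alpha$. Finally, county $c$ makes $\lambda w_c(1-s_c)\mathbb E\tau$ draws on average, so (4) gives (6). ∎

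**A.3. Proof of Claim 3.**

*Existence of $h$.* On $(-\infty,1)$, $K_c$ is a finite supremum of convex functions, so it is convex and continuous. Jensen's inequality gives $K_c(\theta_c)=0$. The derivative of the objective in (8) at $\beta=0$ is $x-\theta_c$, so $K_c(x)>0$ for $x>\theta_c$. By convexity, $K_c$ is strictly increasing on $[\theta_c,1)$. Taking $\beta=x$,

$$K_c(x)\ge\mathbb E_{P_c}\log\frac{1-xZ}{1-x}-\log2.$$

The integrand is nonnegative. As $x\to1$, it tends to infinity on $\{Z<1\}$, which has positive probability. So $K_c$ maps $[\theta_c,1)$ onto $[0,\infty)$. The sum $\sum_cw_cK_c^{-1}(h)$ therefore increases strictly and continuously from $\sum_cw_c\theta_c$ toward 1, and (9) has a unique solution. Since $h>0$, we have $\beta_c>0$. Since $\beta_c\le1$, we have $T_c\ge1-x_c>0$.

*The lower bound.* Fix a county and drop the subscript. Let $Y=(x-Z)/T$. Then $1+Y=(1-\beta Z)/(1-\beta x)$, so $\mathbb E_P\log(1+Y)=h$, and $Y>-1$ almost surely.

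Replacing $Y$ by $tY$ amounts to replacing $T$ by $T/t$, which is feasible in (8) when $T/t\ge1-x$. So $t=1$ maximizes the concave function $\mathbb E_P\log(1+tY)$ on $[0,1]$, and it is an interior maximum of the feasible range if $\beta<1$. Differentiating at $t=1$ from the left gives

$$\epsilon\equiv\mathbb E_P\frac{Y}{1+Y}\ge0,\qquad\text{with }\epsilon=0\text{ if }\beta<1.$$

Let $Q$ be the measure $dP/(1+Y)$, which has mass $1-\epsilon$, plus an atom of mass $\epsilon$ at $Z=1$. If $\epsilon>0$, then $\beta=1$, so $Y=-1$ at that atom. In either case $\mathbb E_QY=0$, that is, $Q$ has mean $x$. Also $D(P\Vert Q)=h$.

Do this in every county. By (9), the resulting distributions satisfy (1). For a level-$\alpha$ audit with finite workload $W$, (15) gives $\alpha\ge e^{-hW}$. Hence $W\ge L/h$.

*The upper bound.* For $y>-1$,

$$\log(1+y)\le y-\frac{y^2}{2+4y/3}.$$

To see this, note that the right side minus the left vanishes at 0 and has derivative $4y^3/[(1+y)(6+4y)^2]$.

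Again fix a county. Write $\Delta=x-\theta>0$ and $R=T+2x/3$. Since $-1<Y\le x/T$, we have $0<2+4Y/3\le2R/T$. Taking expectations in the inequality above,

$$h\le\frac{\Delta}{T}-\frac{v+\Delta^2}{2RT}.$$

Therefore $d\equiv s-\theta=\Delta-hT$ satisfies $d\ge(v+\Delta^2)/(2R)>0$. In particular $\theta<s<x<1$. Because $\Delta^2=(d+hT)^2\ge4dhT$,

$$\frac{v}{2d}\le R-\frac{\Delta^2}{2d}\le R-2hT.$$

Since $1-s=1-x+hT$, it follows that

$$1-s+\frac{v}{2d}\le T+1-\frac x3.$$

Let $\bar T=\sum_cw_cT_c$. Then $\bar T\ge1-\mu$ and $\mu-\bar s=h\bar T>0$. By (6), the workload is at most

$$\frac{L}{h\bar T}\Big(\bar T+1-\frac\mu3\Big)\le\frac Lh\Big(1+\frac{1-\mu/3}{1-\mu}\Big)=\frac Lh\Big(2+\frac{2\mu}{3(1-\mu)}\Big).\qquad∎$$

**A.4. Proof of Claim 4.** Let $P$ be the common forecast. Fix $\omega\in(0,1)$, and set

$$\xi=\pi(\kappa/\omega+r+1),\qquad\kappa'=\kappa+\omega(r+2).$$

Then $\omega(\xi+\pi)=\pi\kappa'$. For small $\pi$, define two taint distributions:

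- Under $Q'$, the taint is $z$ with probability $r\pi$ and is $0$ otherwise.
- Under $Q''$, the taint is $1$ with probability $\xi$ and is drawn from $P$ otherwise.

The divergence $D=D(P\Vert Q')$ equals $\pi(r-1-\log r)+O(\pi^2)$. So $rD\le\pi\kappa'$ once $\pi$ is small enough.

*A random election.* Give each county, independently, the distribution $Q''$ with probability $\omega$ and $Q'$ otherwise. The expected value of $m_c$ is at least

$$(1-\omega)r\pi z+\omega\xi\ge\mu+\omega\pi,$$

and $0\le m_c\le\xi+\pi=\pi\kappa'/\omega$. By Chebyshev's inequality, (1) fails with probability at most $(\kappa'/\omega^2)^2\max_cw_c=o(1)$. So every level-$\alpha$ audit confirms this random election with probability at most $\alpha+o(1)$, uniformly over audits.

*One county.* Consider an autonomous level-$\alpha$ audit with workload $W<\infty$, and condition on the seed. For almost every seed, a given county uses a nonrandomized stopping time $\sigma$ with $n=\mathbb E_P\sigma<\infty$. Let $\zeta$ be the index of the first nonzero taint. Split $n=n_1+n_2$, where

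$$n_1=\mathbb E_P\min(\sigma,\zeta),\qquad n_2=\mathbb E_P(\sigma-\zeta)_+.$$

Let $a'$ and $a''$ be the chances that $\sigma<\infty$ under $Q'$ and under $Q''$.

Under $Q'$, $\zeta$ is almost surely finite. So a county that never stops must continue past a history $H_k$ consisting of $k-1$ zeros followed by $z$. That history is at most $r$ times as likely under $Q'$ as under $P$. If the county continues past $H_k$, apply (15) to the remaining draws: the conditional $Q'$-probability of never stopping is at most $D\,\mathbb E_P[\sigma-k\mid H_k]$. Summing over $k$,

$$1-a'\le rDn_2\le\pi\kappa'n_2. \tag{17}$$

Next, generate a $Q''$-sequence from a $P$-sequence by overwriting each term with 1, independently, with probability $\xi$. Compute $\sigma$ and $\zeta$ from the $P$-sequence. If $\sigma<\zeta$ and none of the first $\sigma$ terms is overwritten, the county also stops on the $Q''$-sequence. Moreover,

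$$\mathbb P_P\{\zeta\le\sigma\}=\sum_{k\ge1}\pi\,\mathbb P_P\{\zeta\ge k,\ \sigma\ge k\}=\pi n_1.$$

Hence

$$1-a''\le\pi n_1+\xi\,\mathbb E_P[\sigma;\ \sigma<\zeta]\le(\pi+\xi)n_1=\pi\kappa'n_1/\omega. \tag{18}$$

In the random election, the county signs off with probability $\bar a=(1-\omega)a'+\omega a''$. Put $y=\pi\kappa'n$. By (17) and (18), $\bar a\ge1-y$. By (15), also $\bar a\ge(1-\omega)e^{-Dn}\ge(1-\omega)e^{-y}$.

If $y\le\sqrt\omega$, the first bound gives $-\log\bar a\le y/(1-\sqrt\omega)$. If $y>\sqrt\omega$, the second gives

$$-\log\bar a\le y+\frac{\omega}{1-\omega}\le y+\frac{y\sqrt\omega}{1-\sqrt\omega}=\frac{y}{1-\sqrt\omega}.$$

In both cases,

$$\bar a\ge\exp\{-\pi\kappa'n/(1-\sqrt\omega)\}. \tag{19}$$

*All counties.* Given the seed, the counties are independent. Multiply (19) over counties, then average over the seed using Jensen's inequality:

$$\alpha+o(1)\ge\exp\{-\pi\kappa'W/(1-\sqrt\omega)\}.$$

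Thus $\liminf\pi W_{\rm aut}\ge(1-\sqrt\omega)L/\kappa'$. Letting $\omega\to0$ proves (13).

*A coordinated audit.* For each draw, choose county $c$ with probability $w_c$. Confirm when $\prod_i[(1-Z_i)/(1-\mu)]$ first reaches $1/\alpha$. This is the Kaplan–Markov test [Stark (2009)]. Under (1) the product is a nonnegative supermartingale, so the test has level $\alpha$.

Under the forecast, the logarithm of the product is a random walk. Its steps are at most $-\log(1-\mu)$. Their mean is at least $\mu+\pi\log(1-z)$, which is positive under the hypothesis of (14). By Wald's identity,

$$W_{\rm cen}\le\frac{L-\log(1-\mu)}{\pi\,[\kappa+rz+\log(1-z)]}.$$

Since $\mu\to0$, this bound and (13) give (14). ∎

**A.5. Proof of Claim 6.**

*(a)* Choose $t=o(C^{-1/(j+1)})$ such that $\mu\sum_cN_c=o(Ct)$. Call county $c$ *light* if $\mu N_c\le t$. By Markov's inequality, all but $o(C)$ counties are light.

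Fix $\eta'\in(0,\eta)$. Let $Q$ be the election in which light counties have taint 1 with probability $q=\eta\mu/\eta'$ and taint 0 otherwise, while the other counties follow the forecast. For large $C$, $Q$ satisfies (1). Put $\psi=\eta t/\eta'$. Then $N_cq\le\psi$ in light counties, and $C\psi^{j+1}\to0$. We may assume $\psi\le1/e$. Let $\gamma=(\eta')^j(1-\psi)$.

Condition on the seed. Let $a$ and $b$ be the chances that a given county signs off under the forecast and under $Q$. We show that

$$a\le b^\gamma\exp(\psi^{j+1}). \tag{20}$$

If the county is not light, $a=b$ and (20) is immediate. If it is light, regard its decision as a function of $N_c$ taints. There are two cases.

Suppose first that the county signs off on the all-zero sample. Then $b\ge1-\psi$, so $1-b\ge(1-\psi)(-\log b)$. A sample with at most $j$ ones is at least $(\eta')^j$ times as likely under the forecast as under $Q$. The $Q$-probability of more than $j$ ones is at most $\psi^{j+1}$. Therefore

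$$-\log a\ge1-a\ge(\eta')^j(1-b)-\psi^{j+1}\ge-\gamma\log b-\psi^{j+1},$$

which is (20).

Suppose instead that the county does not sign off on the all-zero sample. Then $a\le\psi\le1/e$. Every sample is at least $(1-q)^{N_c}\ge1-\psi$ times as likely under $Q$ as under the forecast. So

$$b\ge(1-\psi)a\ge e^{-\psi/(1-\psi)}a\ge a^{1/(1-\psi)}.$$

Hence $a\le b^{1-\psi}\le b^\gamma$, and (20) holds again.

Multiply (20) over counties and average over the seed. Since $x\mapsto x^\gamma$ is concave, the power is at most $\alpha^\gamma\exp(C\psi^{j+1})$, which tends to $\alpha^{(\eta')^j}$. Let $\eta'\uparrow\eta$.

*(b)* Each county makes $N\ge j$ draws. It marks each draw independently with probability equal to its taint, and signs off if fewer than $j$ draws are marked. A county with mean taint $x$ signs off with probability

$$A_N(x)=\mathbb P\{\mathrm{Binomial}(N,x)<j\}.$$

This is the survival function of the $\mathrm{Beta}(j,N-j+1)$ distribution. That distribution has a log-concave density, so $A_N$ is log-concave as well as decreasing. Under (1), therefore, $\prod_cA_N(m_c)\le A_N(\mu)^C$.

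Take the least $N$ with $A_N(\mu)^C\le\alpha$. The audit then has level $\alpha$. When $N\to\infty$ and $Nx\to0$, we have $1-A_N(x)\sim(Nx)^j/j!$. Because $\mu C^{1/j}\to0$, it follows that $N\mu\sim(j!\,L/C)^{1/j}$. Hence $\mu CN=O(C^{1-1/j})$, and the power is

$$A_N(\eta\mu)^C\to e^{-\eta^jL}=\alpha^{\eta^j}.\qquad∎$$
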